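# A Posted Offer Mechanism with Near-Minimax Regret for Multi-Slot Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, a distribution company faces a bounded shortage profile over $d$ time slots or locations. It posts rewards for demand reduction and pays a quadratic cost on the remaining imbalance. Rewards may be randomized across consumers, and the only feedback is a noisy reading of the mean reduction. Consumers have quasilinear utilities and bounded reductions. Their costs follow a fixed unknown distribution and are otherwise arbitrary.

We give a mechanism whose welfare regret for a recurring shortage profile is $O(P)$, where $P=d^{6.5}\ln^6(8dT)$. For any sequence of shortages the regret is $O(\inf_\epsilon\{PN(\epsilon)+T\epsilon^2\})$, where $N$ is the packing number of the shortages. Under this feedback, the bound is minimax optimal for every set of shortages, up to a factor $O(P)$ and an additive constant. The mechanism is individually rational. It is dominant strategy incentive compatible for consumers of negligible size, and approximately so in large finite populations with Gaussian meter noise.

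## Introduction

A grid that relies on wind and solar power must often cover a shortage at short notice. Paying consumers to reduce demand can be cheaper than fast generation, but the distribution company has to learn what each reward will buy.

Jain, Narayanaswamy, and Narahari (2014) posed this as a bandit problem with a quadratic cost and a time varying shortage. Their auction collects one bid per cluster of consumers, calls one cluster at a time, and has regret $O(T^{2/3})$. They left open the design of posted offers. They also asked about calling only part of a cluster, privately known reduction amounts, and consumers who arrive online.

Once reductions are private and can be shifted between slots, the response to an offer is an unknown and possibly discontinuous map on $\mathbb R^d$. We show that the complexity of this map has little effect on regret. With posted offers and noisy aggregate feedback, regret is determined by the variety of the shortages, up to a factor polynomial in $d$ and $\log T$. For a stationary population with bounded reductions, we

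- give a null-balancing mechanism, NB-DR, with regret $O(d^{6.5}\ln^6(8dT))$ against the first best for a recurring shortage. It needs no convexity, smoothness, gap or parametric assumption on consumer costs.
- extend the guarantee to arbitrary shortage sequences. If the shortages lie in a $k$-dimensional subspace, regret is $\mathrm{poly}(d,\log T)\,T^{k/(k+2)}$, and the subspace need not be known.
- prove a lower bound for every set of shortages that matches up to a $\mathrm{poly}(d,\log T)$ factor.
- show that consumers of negligible size gain nothing from any deviation, including refusing offers to raise later rewards.

## Modeling Posted Offers for Demand Response

There are $T\ge2$ rounds, and $T$ is known. A reduction is a vector $x\in\mathbb R^d$, whose negative coordinates represent load moved into a slot. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

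A consumer's *type* in a round is a lower semicontinuous cost $c:\mathbb R^d\to[0,\infty]$ together with a measurable tie-breaking rule. We require $c(0)=0$ and $c=\infty$ outside the unit ball. An *offer* $q\in\mathbb R^d$ pays $\langle q,x\rangle$, and the *best response* $x_c(q)$ maximizes $\langle q,x\rangle-c(x)$.

The population is a continuum of unit mass. Types do not depend on past actions and have the same unknown distribution $\mathcal D$ in every round. Individuals may arrive and leave. Define
$$\Phi(q)=\mathbb E\max_x\{\langle q,x\rangle-c(x)\},\qquad F(q)=\mathbb E\,x_c(q).$$
The surplus $\Phi$ is convex and 1-Lipschitz, with $0\le\Phi(q)\le\|q\|$. The mean response $F(q)$ is a subgradient of $\Phi$ at $q$. The mean consumer cost is $C(q)=\langle q,F(q)\rangle-\Phi(q)$.

Round $t$ proceeds as follows.

- The company observes a shortage $e^t$ with $\|e^t\|\le1$.
- It chooses a *plan* $\pi^t$, a distribution over offers with finite mean. Each consumer receives an independent draw. We write $F(\pi)$ and $C(\pi)$ for averages over $q\sim\pi$.
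- It observes $Y^t=F(\pi^t)+\zeta^t$. Given the past, $e^t$ and $\pi^t$, the noise satisfies $\mathbb E\exp\langle u,\zeta^t\rangle\le\exp(\|u\|^2/2)$ for all $u$.

Individual meters are needed only for billing.

The model also covers a *finite population*. Each of $m$ consumers draws her type from her own distribution, independently across consumers and rounds, and $\mathcal D$ is the average distribution. The reading is the average reduction plus independent $\mathcal N(0,\sigma^2I)$ noise, realized after consumers act. By Hoeffding's lemma, the noise condition holds if $\sigma^2+1/m\le1$.

After a change of units, the consumers of Jain et al. form the case $d=1$. A member of cluster $i$ can supply one unit at cost $c_i$ with probability $\lambda_i$, and otherwise can supply nothing.

Offering different rewards to different consumers is necessary. Let $d=1$ and $e=1$, and let everyone choose between no reduction and one unit at cost $1/2$, declining when indifferent. Every common offer has social cost $1/2$, as defined in Equation (1) below. Calling half of the population costs $3/8$. Common offers therefore have linear regret.

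## A Parallel with Interior Point Methods

The market clearing offer minimizes $\Phi(p)+\frac12\|p\|^2-\langle e,p\rangle$, and a reading gives a noisy subgradient of this function. The difficulty is that the company pays for the size of the subgradient. Estimating an imbalance of size $s$ to relative accuracy $\alpha$ takes about $(\alpha s)^{-2}$ rounds, each costing about $s^2$. Only modest *relative* accuracy is affordable.

Near a discontinuity of $F$, a large imbalance in one direction then hides the small imbalances in the others. Gradient steps oscillate across the discontinuity, and cutting planes cannot be oriented precisely enough.

We instead draw offers from a Gaussian and *tilt* its density. The response is linear in the density even when it is discontinuous in the offer. The tilt that cancels the imbalance is exactly a Newton step for a smoothed objective. It can be found precisely, because measurements near balance are cheap. Table 1 summarizes the correspondence.

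| Interior point method | Posted offers |
|---|---|
| Iterate | Mean offer $z$ |
| Local ellipsoid | Covariance $BB^\top$ of the offers |
| Barrier parameter | Scale $\Delta$ |
| Duality gap | Welfare lost to unequal offers, about $d\Delta$ |
| Newton step | Tilt that cancels the imbalance |
| *Exact derivatives* | *Readings of modest relative accuracy* |

Table 1: Parallel between interior point methods and posted offers

## Utility Model

A consumer's utility is her payment minus her cost, summed over rounds. Following Jain et al., the company bears a quadratic cost on the mean imbalance. Payments cancel, so maximizing welfare means minimizing
$$J_e(\pi)=\tfrac12\|e-F(\pi)\|^2+C(\pi).\tag{1}$$
In the finite population, charging for the realized average reduction would add at most $1/(2m)$ per round in expectation.

**Definition 1** *First Best: $J_e^*$ is the infimum of $\frac12\|e-\mathbb Ex\|^2+\mathbb Ec(x)$ over all joint distributions of $(c,x)$ with $c\sim\mathcal D$.*

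This benchmark knows every type and may dictate every reduction.

**Definition 2** *Dominant Strategy Incentive Compatibility (DSIC): A strategy may depend on a consumer's own offers and types and on past shortages and readings. A mechanism is $\delta$-DSIC if, whatever strategies the others use, no strategy has total expected utility more than $\delta$ above that of best responding in every round. DSIC means $\delta=0$.*

**Definition 3** *Individual Rationality (IR): A best responding consumer has nonnegative utility and receives a nonnegative payment in every round.*

## Related Work on Learning Offers

Li, Hu, and Li (2020) select subsets of nonstrategic consumers using individual feedback. They obtain regret $O(\log T)$ for a fixed scalar target and $O(\sqrt{T\log T})$ for varying targets, with instance dependent constants. For posted prices, logarithmic regret is known when the response is affine (Jia, Tong, and Zhao 2014; Li, Wang, and Zhang 2017). Jalota, Sun, and Azizan (2023) treat one good with nonparametric, strongly convex costs and exact observations. They show that their guarantees can fail without strong convexity.

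The closest work on many goods is that of Roth et al. (2017). They learn welfare maximizing prices for strongly concave or unit demand valuations, and they randomize prices to smooth demand. Their regret is $\mathrm{poly}(d,\log T)\,T^a$ for a constant $0<a<1$, under supply constraints rather than a quadratic cost. Ji, Mehta, and Telgarsky (2018) optimize welfare through the convex dual. Paes Leme and Wong (2020) compute equilibrium prices from exact aggregate demand queries. We know of no earlier regret bound polynomial in $d$ and $\log T$ for arbitrary costs under noisy aggregate feedback.

Several of our tools are borrowed.

- Gaussian smoothing with an adaptive covariance is used in bandit convex optimization (Lattimore and György 2023).
- Our potential is the Gaussian variational objective, whose convexity was studied by Challis and Barber (2013).
- We follow its minimizers in the manner of short-step methods (Nesterov and Nemirovskii 1994). Abernethy and Hazan (2016) relate such methods to annealing.
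- Partitioning the contexts is standard (Lu, Pál, and Pál 2010), as is the use of the van Trees inequality in pricing (Keskin and Zeevi 2014).
- The argument that noise hides a small player follows Fudenberg, Levine, and Pesendorfer (1998).

The new ingredient is the use of tilts to follow this path from measurements of modest relative accuracy, however ill conditioned the objective is.

## Social Welfare Regret

With best responding consumers, the regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(J_{e^t}(\pi^t)-J^*_{e^t}\big).$$
Let $D(p,q)=\Phi(p)-\Phi(q)-\langle F(q),p-q\rangle$, which is nonnegative by convexity.

**Lemma 1** *For every plan $\pi$ and every $p\in\mathbb R^d$,*
$$J_e(\pi)-J_e^*\le\tfrac12\|F(\pi)+p-e\|^2+\mathbb E_{q\sim\pi}D(p,q),$$
*with equality if $F(p)+p=e$.*

Proof: Every allocation satisfies $\mathbb Ec(x)\ge\langle p,\mathbb Ex\rangle-\Phi(p)$ and $\frac12\|e-\mathbb Ex\|^2\ge\langle p,e-\mathbb Ex\rangle-\frac12\|p\|^2$. Hence
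$$J^*_e\ge L:=\langle p,e\rangle-\tfrac12\|p\|^2-\Phi(p).$$
Expanding the square shows that the right side of the lemma equals $J_e(\pi)-L$. If $F(p)+p=e$, this vanishes for the point mass at $p$, so $J_e^*=L$. □

## NB-DR: A Null-Balancing Mechanism

Table 2 lists the parameters. We have not optimized the constants.

| Notation | Description |
|---|---|
| $\Lambda=\ln(8dT),\ \Gamma=d\Lambda,\ P=\sqrt d\,\Gamma^6$ | Size parameters |
| $r=\Lambda^{-1/2}$ | Largest tilt |
| $\kappa=10^{-4}$ | Centering tolerance |
| $\Delta_0=9\Gamma/\kappa^2$ | Initial scale |
| $\eta=1/(100\Gamma),\ \gamma=\eta/1000$ | Step size and contraction rate |
| $\tau=\gamma\kappa/(12\sqrt d)$ | Rate of decrease of the scale |
| $\alpha=\kappa\sqrt{\gamma/d}/80,\ \beta=5\sqrt\Gamma/\kappa$ | Relative accuracy and confidence radius |

Table 2: Parameters used

A *state* $(z,B,\Delta)$ consists of a vector, a $d\times d$ matrix and a positive number. Let $[s]=\max(-1,\min(1,s))$. For $\|y\|\le r$, the plan $\pi_y$ offers
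$$q=z+B\xi+\omega/T.$$
Here $\omega$ is standard Gaussian. Independently, $\xi$ has density $1+[\langle y,\xi\rangle]$ relative to the standard Gaussian. To sample $\xi$, draw a standard Gaussian, keep it with probability $(1+[\langle y,\xi\rangle])/2$, and negate it otherwise. Write $\phi_y=(1,y/r)\in\mathbb R^{d+1}$.

Algorithm 1 serves the rounds whose shortages lie near a given center $e$.

---

**Algorithm 1: TRACK$(e)$**

1. Set $(z,B,\Delta)=(0,\sqrt{\Delta_0}\,I,\Delta_0)$.
2. (New stage) Set $V=I_{d+1}$ and $\hat M=0\in\mathbb R^{d\times(d+1)}$.
3. (Balancing rounds) While some $y$ with $\|y\|\le r$ satisfies
$$\beta^2\phi_y^\top V^{-1}\phi_y>\alpha^2\big(\|\hat M\phi_y\|^2+r^2\Delta\big),$$
   post $\pi_y$ in the next round assigned to this copy, and record $\phi=\phi_y$ and $Z=Y+z+By-e$. After each round, set $V=I+\sum\phi\phi^\top$ and $\hat M=(\sum Z\phi^\top)V^{-1}$, summing over the current stage.
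4. (Estimation) Write $\hat M=(\hat g\ \ r\hat G)$, where $\hat g$ is the first column. Set
$$\hat H=(B^{-\top}\hat G^\top\hat GB^{-1})^{1/2},\qquad\hat A=B^\top\hat HB/\Delta,$$
$$\hat y=-\hat G^{-1}\hat g,\qquad\hat R=(-\sqrt\Gamma\hat A\hat y,\ \hat A-I).$$
5. (Step) Let $(w,X)=-\eta\hat R$. Replace the state by $\big(z+\sqrt\Gamma Bw,\ B(I+X),\ \Delta/(1+\tau)\big)$ and go to step 2.

*Safeguard:* if $\hat G$ or $B$ is ever singular, or $\|z\|>10$, or $\|B\|^2>2\Delta_0$, post the offer $0$ from then on.

---

NB-DR runs copies of TRACK in *levels* $l=0,1,\dots$. Level $l$ has radius $\epsilon_l=2^l\sqrt{P/T}$ and room for $4^l$ copies.

Round $t$ is assigned to a current copy whose center is within $\epsilon_l$ of $e^t$, if there is one. Otherwise it is assigned to a new copy TRACK$(e^t)$. If the level is already full, all copies are first discarded and the next level begins.

Besides finding a center, a round requires only maximizing quadratic functions over a ball and standard operations on matrices of order at most $d+1$.

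## Analysis of NB-DR

Theorems 1 and 2 give the incentive properties. Lemmas 2 and 3 show that a stage started near the central path is cheap and accurate. Lemmas 4 and 5 show that the next stage also starts near the path. Theorem 3 sums the regret.

The safeguard ensures that every plan posted satisfies
$$\mathbb E\|q\|\le10+2\sqrt{2d\Delta_0}+\sqrt d=O(\Gamma).\tag{2}$$

**Theorem 1** *NB-DR is IR.*

Proof: Since $x=0$ is available, a best response has $\langle q,x\rangle\ge c(x)\ge0$. □

**Theorem 2** *Fix the shortage sequence. NB-DR is DSIC in the continuum population. In the finite population with $\sigma>0$, it is $\delta$-DSIC with $\delta=O(\Gamma T^{3/2}/(\sigma m))$.*

Proof: In the continuum, one consumer affects no reading and hence no plan. Her problem separates across rounds.

In the finite population, let $\Phi_i$ be consumer $i$'s own surplus function. Under any strategy, her expected utility is at most $\mathbb E\sum_t\mathbb E_{q\sim\pi^t}\Phi_i(q)$, with equality when she best responds. The sum is a function of the readings and, by (2), lies in $[0,O(\Gamma T)]$.

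Condition on all types and on the random seeds used for offers and strategies. Given the same past readings, $Y^t$ is Gaussian under both the deviation and best response. The covariance is $\sigma^2I$, and the means are at most $2/m$ apart. The two laws of the readings therefore have Kullback–Leibler divergence at most $2T/(\sigma m)^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt T/(\sigma m)$. This bound survives averaging over the conditioning, and the claim follows. □

Now fix a copy with center $e$. From here on, $\xi$ and $\omega$ denote standard Gaussians. Put
$$\bar\Phi(p)=\mathbb E\,\Phi(p+\omega/T),\qquad f(p)=\bar\Phi(p)+\tfrac12\|p\|^2-\langle e,p\rangle.$$
Since $F=\nabla\Phi$ almost everywhere, we have $\nabla\bar\Phi(p)=\mathbb EF(p+\omega/T)$ and $\nabla^2\bar\Phi(p)=T\,\mathbb E[F(p+\omega/T)\omega^\top]$. Thus $f$ is smooth, $\|\nabla\bar\Phi\|\le1$, and $I\preceq\nabla^2f\preceq2TI$.

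For a state, define
$$g=\mathbb E\nabla f(z+B\xi),\qquad H=\mathbb E\nabla^2f(z+B\xi),\qquad G=HB,$$
$$A=B^\top HB/\Delta,\qquad R=\big(\sqrt\Gamma B^\top g/\Delta,\ A-I\big),\qquad M=(g\ \ rG).$$
Gaussian integration by parts gives
$$G-B=\mathbb E[\nabla\bar\Phi(z+B\xi)\xi^\top],\qquad\text{so}\quad\|G-B\|\le1.\tag{3}$$
Pairs consisting of a vector and a symmetric matrix have norm $\|(u,U)\|^2=\|u\|^2+\|U\|_F^2$. Call a state *centered* if $\Delta\le\Delta_0$ and $\|R\|\le\kappa$.

The initial state is centered. There $\|g\|\le2$, and $\|A-I\|\le\Delta_0^{-1/2}$ by (3). Hence $\|R\|\le(2\sqrt\Gamma+\sqrt d)/\sqrt{\Delta_0}\le\kappa$.

**Lemma 2** *In a centered state, $B$ and $G$ are invertible. Let $y^\circ=-G^{-1}g$ be the balancing tilt.*

*(a) $\frac12I\preceq A\preceq\frac32I$, $\ B^\top B\preceq\frac32\Delta I$, and $\frac12\Delta I\preceq G^\top G\preceq3T\Delta I$.*

*(b) $R=(-\sqrt\Gamma Ay^\circ,A-I)$, $\ \|y^\circ\|\le r/2$, $\ \|z\|\le10$, and $\|M\|\le8+4\sqrt\Gamma/\kappa$.*

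*(c) Posting $\pi_y$ gives $Z=M\phi_y+b+\zeta$, where $\|b\|\le T^{-1/2}$.*

*(d) If $\|e^t-e\|\le\epsilon$, the regret of $\pi_y$ in round $t$ is at most*
$$2\|M\phi_y\|^2+6d\Delta+4\sqrt d/T+2\epsilon^2.$$

Proof: (a) We have $\|A-I\|\le\kappa$, which also gives invertibility. The rest follows from $I\preceq H\preceq H^2\preceq2TH$.

(b) We have $B^\top g=-\Delta Ay^\circ$. This gives the formula for $R$ and the bound $\|y^\circ\|\le2\kappa/\sqrt\Gamma\le r/2$. By (3) and (a), $\|G\|\le4\sqrt\Gamma/\kappa$. Hence $\|g\|\le8$, and the bound on $M$ follows. Finally, $g=\mathbb E\nabla\bar\Phi(z+B\xi)+z-e$ gives $\|z\|\le10$.

(c) By (3),
$$F(\pi_y)=\mathbb E\big[\nabla\bar\Phi(z+B\xi)(1+[\langle y,\xi\rangle])\big]=(g-z+e)+(G-B)y+b.$$
The error $b$ comes from clipping. With $s=\langle y,\xi\rangle$,
$$\|b\|\le\mathbb E\big[|s|\mathbf 1\{|s|>1\}\big]\le\exp(-1/(2r^2))\le T^{-1/2}.$$

(d) Apply Lemma 1 with $p=z$. Since
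$$F(\pi_y)+z-e^t=M\phi_y-By+b+(e-e^t),$$
the first term is at most $2(\|M\phi_y\|^2+\frac32\Delta+1/T+\epsilon^2)$.

For the second term, $D\ge0$ and $\pi_y$ has density at most 2 relative to $\pi_0$. By Jensen's inequality and (3),
$$\mathbb E_{\pi_0}D(z,q)\le\mathbb E_{\pi_0}\langle F(q),q-z\rangle\le\operatorname{tr}\big(B^\top(G-B)\big)+\frac{\sqrt d}T\le\frac32d\Delta+\frac{\sqrt d}T.$$
Adding the two bounds proves the claim. □

We use the following result (Abbasi-Yadkori, Pál, and Szepesvári 2011, Theorem 1). Let $\phi_t$ be predictable vectors, let $\varepsilon_t$ be conditionally 1-sub-Gaussian scalars, and let $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|V_t^{-1/2}\sum_{s\le t}\varepsilon_s\phi_s\Big\|^2\le\ln\det V_t+2\ln(1/\delta).$$

Call a run *good* if $\|(\sum\zeta\phi^\top)V^{-1/2}\|\le5\sqrt\Gamma$ throughout every stage of every copy.

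**Lemma 3** *A run is good with probability at least $1-1/T$. In a good run, every stage with a centered state has the following properties.*

*(a) Summed over its rounds, $\sum(\|M\phi\|^2+r^2\Delta)\le16\beta^2\Gamma/\alpha^2$.*

*(b) If the stage ends, then $\hat G$ is invertible and $\|\hat R-R\|\le\kappa\sqrt\gamma/2$.*

Proof: Since $\|\phi\|^2\le2$, we always have $\ln\det V\le(d+1)\ln(1+T)\le2\Gamma$. Since $\beta^2>\Delta_0$, no stage ends without using a round. Number the stages that use a round in order of their first rounds. There are at most $T$ of them.

Apply the quoted bound to each stage, taking $\phi_t=0$ outside it. Use $\varepsilon_t=\langle u,\zeta^t\rangle$, where $u$ ranges over a $\frac12$-net of the unit sphere of size at most $5^d$, and take $\delta=5^{-d}T^{-2}$. The right side is at most $6\Gamma$. The operator norm is at most twice the maximum over the net, hence at most $2\sqrt{6\Gamma}\le5\sqrt\Gamma$. A union bound proves the first claim.

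By Lemma 2(c),
$$(\hat M-M)V^{1/2}=\Big(\sum\zeta\phi^\top+\sum b\phi^\top-M\Big)V^{-1/2}.$$
The middle term has norm at most $(\sum\|b\|^2)^{1/2}\le1$, because $\sum\phi\phi^\top\preceq V$. By Lemma 2(b), the whole expression has norm at most $5\sqrt\Gamma+9+4\sqrt\Gamma/\kappa\le\beta$. Thus
$$\|(\hat M-M)\phi\|^2\le\beta^2\phi^\top V^{-1}\phi\quad\text{for all }\phi.\tag{4}$$

(a) In each round, with $V$ taken before its update, (4) and the test in step 3 give
$$\|M\phi\|^2+r^2\Delta\le2\|\hat M\phi\|^2+r^2\Delta+2\beta^2\phi^\top V^{-1}\phi\le\frac{4\beta^2}{\alpha^2}\phi^\top V^{-1}\phi.$$
The round multiplies $\det V$ by $1+\phi^\top V^{-1}\phi$, and $s\le2\ln(1+s)$ on $[0,2]$. Hence $\sum\phi^\top V^{-1}\phi\le4\Gamma$, which proves (a).

(b) At the end of the stage the test fails for every $\|y\|\le r$. By (4),
$$\|(\hat M-M)\phi_y\|\le\alpha\big(\|\hat M\phi_y\|+r\sqrt\Delta\big).$$
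Since $\alpha\le\frac12$ and $M\phi_y=G(y-y^\circ)$, it follows that
$$\|(\hat M-M)\phi_y\|\le2\alpha\big(\|G(y-y^\circ)\|+r\sqrt\Delta\big).\tag{5}$$
Apply (5) at $y^\circ$ and at $y^\circ+v$, where $\|v\|=r/2$. By Lemma 2(a), $r\sqrt\Delta\le3\|Gv\|$. The triangle inequality gives
$$\|(\hat G-G)v\|\le14\alpha\|Gv\|,\tag{6}$$
and by homogeneity this holds for all $v$.

In particular, the least singular value of $\hat G$ is at least $\sqrt\Delta/2$. Also, $\hat G(y^\circ-\hat y)=(\hat M-M)\phi_{y^\circ}$. So (5) gives $\|\hat y-y^\circ\|\le4\alpha r$.

Since $GB^{-1}=H$, Equation (6) implies
$$(1-14\alpha)^2H^2\preceq\hat H^2\preceq(1+14\alpha)^2H^2.$$
The matrix square root is operator monotone (the Löwner–Heinz inequality). Therefore $(1-14\alpha)H\preceq\hat H\preceq(1+14\alpha)H$, and $\|\hat A-A\|\le21\alpha$. No condition number enters this step.

Using $\|\hat A\|\le2$ and $r\sqrt\Gamma=\sqrt d$, we conclude that
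$$\|\hat R-R\|\le\sqrt\Gamma\big(8\alpha r+\tfrac{21}2\alpha r\big)+21\alpha\sqrt d\le40\alpha\sqrt d=\kappa\sqrt\gamma/2.\qquad\square$$

For a vector $w$ and a symmetric matrix $X$ with $\|X\|<1$, define
$$\psi(w,X)=\frac1\Delta\,\mathbb Ef\big(z+B(\sqrt\Gamma w+(I+X)\xi)\big)-\ln\det(I+X).$$
The next lemma shows that $\psi$ is locally well conditioned, although $f$ need not be.

**Lemma 4** *In a centered state, if $\|(w,X)\|\le\eta$, all eigenvalues of $\nabla^2\psi(w,X)$ lie in $[10^{-3},100\Gamma]$.*

Proof: Let $W(v)=B^\top\nabla^2f(z+Bv)B/\Delta$. Then $\mathbb EW(\xi)=A$, and $0\preceq W\preceq3TI$ by Lemma 2(a). Put $\xi'=\sqrt\Gamma w+(I+X)\xi$ and $A'=\mathbb EW(\xi')$.

We first compare $A'$ with $A$. For $\|v\|\le4\sqrt\Gamma$, the point $v'=(I+X)^{-1}(v-\sqrt\Gamma w)$ satisfies $\|v'-v\|\le10\eta\sqrt\Gamma=0.1/\sqrt\Gamma$. The log densities of $\xi$ and $\xi'$ at $v$ therefore differ by at most
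$$\tfrac12\big|\|v'\|^2-\|v\|^2\big|+|\ln\det(I+X)|\le0.41+0.02<\ln2.$$
Both $\xi$ and $\xi'$ lie in this ball whenever $\|\xi\|\le3\sqrt\Gamma$. By Gaussian concentration, that event fails with probability at most $\exp(-2\Gamma)\le1/(64T)$. Hence
$$\tfrac15I\preceq\tfrac12\big(A-\tfrac3{64}I\big)\preceq A'\preceq2A+\tfrac3{64}I\preceq4I.\tag{7}$$

Next let $s=\langle v,\xi\rangle$ for a unit vector $v$. Split at $s^2=8\Lambda$ and apply Cauchy–Schwarz to the tail:
$$\mathbb E[s^2\operatorname{tr}W(\xi')]\le8\Lambda\cdot4d+3dT\sqrt6\exp(-2\Lambda)\le33\Gamma.$$
For a symmetric $U$, applying this to its eigenvectors gives
$$\mathbb E[(U\xi)^\top W(\xi')U\xi]\le\mathbb E[\|U\xi\|^2\operatorname{tr}W(\xi')]\le33\Gamma\|U\|_F^2.\tag{8}$$

Write $|a|^2=a^\top W(\xi')a$. The second derivative of $\psi$ in direction $(u,U)$ is
$$\mathbb E|\sqrt\Gamma u+U\xi|^2+\operatorname{tr}\big[((I+X)^{-1}U)^2\big].$$
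The trace lies between $0.9\|U\|_F^2$ and $1.1\|U\|_F^2$. By (7) and (8), the second derivative is at most $8\Gamma\|u\|^2+(66\Gamma+1.1)\|U\|_F^2$. This gives the upper bound.

For the lower bound, use $|a+a'|^2\ge\eta|a+a'|^2\ge\eta(\frac12|a|^2-|a'|^2)$. The second derivative is then at least
$$\tfrac{\eta\Gamma}{10}\|u\|^2+(0.9-33\eta\Gamma)\|U\|_F^2\ge10^{-3}\|(u,U)\|^2.\qquad\square$$

**Lemma 5** *If the state is centered and $\|\hat R-R\|\le\kappa\sqrt\gamma/2$, step 5 produces a centered state.*

Proof: For a pair $(w,X)$, let $R'=(R_1',R_2')$ be the value of $R$ at the state $(z+\sqrt\Gamma Bw,\,B(I+X),\,\Delta)$. Differentiation and Gaussian integration by parts give, for symmetric $U$,
$$\nabla_w\psi=(I+X)^{-1}R_1',\qquad\langle\nabla_X\psi,U\rangle=\operatorname{tr}\big(U(I+X)^{-1}R_2'\big).$$
In particular, $\nabla\psi(0)=R$. Taking $U=R_2'$ shows that $\|\nabla_X\psi\|_F\ge\|R_2'\|_F/(1+\|X\|)$. Hence
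$$\|R'\|\le(1+\|X\|)\,\|\nabla\psi(w,X)\|.\tag{9}$$

Now take $(w,X)=-\eta\hat R$, whose norm is at most $2\eta\kappa=\gamma/5$. Let $Q=\eta\int_0^1\nabla^2\psi(sw,sX)\,ds$. By Lemma 4, its eigenvalues lie in $[\gamma,1]$. Moreover,
$$\nabla\psi(w,X)=R-Q\hat R=(I-Q)R+Q(R-\hat R).$$
In an eigenbasis of $Q$, each coordinate is a convex combination. Convexity of the square gives
$$\|\nabla\psi(w,X)\|^2\le(1-\gamma)\|R\|^2+\|R-\hat R\|^2\le(1-\tfrac34\gamma)\kappa^2.$$
By (9), $\|R'\|\le(1+\gamma/5)(1-3\gamma/8)\kappa\le(1-\gamma/6)\kappa$.

Dividing $\Delta$ by $1+\tau$ turns $R'$ into $(1+\tau)R'+\tau(0,I)$. This adds at most $\tau(\kappa+\sqrt d)\le\gamma\kappa/6$ to the norm. □

For a nonempty subset $\mathcal E$ of the unit ball, let $N_{\mathcal E}(\epsilon)$ be the largest number of its points that are pairwise more than $\epsilon$ apart.

**Theorem 3** *Let $\mathcal D$ be any type distribution. Let the shortages be chosen, possibly adaptively, from a set $\mathcal E$ that the mechanism need not know. Then NB-DR has regret*
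$$O\Big(\inf_{\epsilon>0}\big\{P\,N_{\mathcal E}(\epsilon)+T\epsilon^2\big\}\Big),\qquad P=d^{6.5}\ln^6(8dT),$$
*both in expectation and with probability at least $1-1/T$.*

Proof: Consider a good run. By induction using Lemmas 3(b) and 5, every state is centered. By Lemmas 2 and 3(b), the safeguard is never triggered.

Fix a copy, and sum the terms $2\|M\phi\|^2+6d\Delta$ of Lemma 2(d) over its rounds.

- Case 1: $\Delta>T^{-2}$. There are $O(\Lambda/\tau)=O(\sqrt d\,\Gamma\Lambda)$ such stages. Since $d\Delta=\Gamma r^2\Delta$, Lemma 3(a) bounds the contribution of each by $O(\beta^2\Gamma^2/\alpha^2)=O(d\Gamma^4)$. The total is $O(P)$.
- Case 2: $\Delta\le T^{-2}$. By Lemma 2, $\|M\phi_y\|^2=\|G(y-y^\circ)\|^2=O(1/T)$. These rounds contribute $O(d)$ in total.

The regret during level $l$ is therefore $O(4^lP)+4\sqrt d+2T\epsilon_l^2=O(4^lP)$. If $L$ is the last level, the total is $O(4^LP)$.

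If $L=0$, the claim follows from $N_{\mathcal E}\ge1$. Otherwise level $L-1$ overflowed, so $N_{\mathcal E}(\epsilon_{L-1})>4^{L-1}$. For $\epsilon\le\epsilon_{L-1}$ we then have $PN_{\mathcal E}(\epsilon)>4^{L-1}P$. For $\epsilon>\epsilon_{L-1}$ we have $T\epsilon^2>4^{L-1}P$. This proves the bound in a good run.

In any run, a round has regret at most $2+\mathbb E\|q\|=O(\Gamma)$ by (2). Runs that are not good thus add $O(\Gamma)$ to the expectation. □

**Corollary 1** *If the shortage takes at most $K$ values, the expected regret is $O(KP)$. If all shortages lie in a $k$-dimensional subspace, it is $O(P+P^{2/(k+2)}T^{k/(k+2)})$.*

Proof: In the first case, let $\epsilon\to0$. In the second, $N_{\mathcal E}(\epsilon)\le1+(4/\epsilon)^k$, and we take $\epsilon=4(P/T)^{1/(k+2)}$. □

For the consumers of Jain et al., this gives regret $\tilde O(T^{1/3})$ in our units, for any number of clusters. Compared with their setting, our benchmark is stronger and our feedback is coarser. On the other hand, we allow more general offers, and our exact incentive guarantee needs consumers of negligible size.

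The guarantee also covers other imbalance costs, including one-sided costs and costs that couple locations.

**Corollary 2** *Replace $\frac12\|\cdot\|^2$ in (1) and Definition 1 by a known convex function $h\ge0$ with $h(0)=0$ and 1-Lipschitz gradient. A variant of NB-DR satisfies the bound of Theorem 3.*

Proof: By Moreau (1965), there is a closed convex function $c_0$ with
$$h(s)=\min_v\{\tfrac12\|s-v\|^2+c_0(v)\}.$$
The minimizer $v=s-\nabla h(s)$ is nonexpansive in $s$ and vanishes at $s=0$. Thus $c_0\ge h\ge0$ and $c_0(0)=0$. Restricting $c_0$ to the ball of radius 2 leaves $h(s)$ unchanged for $\|s\|\le2$.

Give each consumer a fictitious additional resource with cost $c_0$. The company computes its mean best response to the plan and adds it to the reading. By Jensen's inequality, each plan's true social cost is at most its quadratic social cost in this augmented population. The augmented first best is at most the true first best. So the true regret is at most the augmented regret.

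Divide reductions, shortages and offers by 3, divide costs by 9, and apply Theorem 3. □

## A Lower Bound for Every Set of Shortages

**Theorem 4** *Let the noise be $\mathcal N(0,I)$ and let $0<\epsilon\le1$. Let $e_1,\dots,e_K$ be points of the unit ball, pairwise more than $\epsilon$ apart and each of norm at least $\epsilon/2$. Consider any posted offer mechanism that observes only the shortages and readings. There are a population and a sequence of these shortages on which its expected regret is*
$$\Omega\Big(dK\ln\Big(1+\frac{T\epsilon^2}{dK}\Big)\Big).$$

Proof: *The populations.* Put $p_j=e_j/2$ and $s=\epsilon/4$. The open balls $\mathcal B_j$ of radius $s$ about the $p_j$ are disjoint. They miss the origin and lie in the ball of radius $3/4$.

Fix a smooth function $\chi$ equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. Let $\Phi_0(q)=\max_{\|x\|\le1}\{\langle q,x\rangle-\frac12\|x\|^2\}$. For $\theta=(\theta_1,\dots,\theta_K)\in[-1,1]^{dK}$, define
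$$\Phi_\theta(q)=\Phi_0(q)+a\sum_j\langle\theta_j,q-p_j\rangle\,\chi\big(\|q-p_j\|^2/s^2\big),\qquad a=\frac{a_0s}{\sqrt d}.$$
The perturbation has Hessian of norm $O(a_0)$. Choose the absolute constant $a_0\le1$ so that this norm is at most $\frac12$.

Then $\Phi_\theta$ is convex, its Hessian is at least $\frac12I$ inside the unit ball, and its minimum is $\Phi_\theta(0)=0$. It differs from $\Phi_0$ by a bounded function, so its convex conjugate is infinite outside the unit ball. The conjugate is therefore a valid cost. Give it to every consumer, so that the mean response is $F_\theta=\nabla\Phi_\theta$.

*Regret bounds estimation error.* For shortage $e_j$, the point $p^*=p_j-a\theta_j/2$ satisfies $F_\theta(p^*)+p^*=e_j$ and $\|p^*\|\le5/8$. Write $q=p^*+\rho v$ with $\|v\|=1$ and $\rho\ge0$. Then
$$D(p^*,q)=\int_0^\rho u\;v^\top\nabla^2\Phi_\theta(p^*+uv)v\,du\ge\tfrac14\min(\rho,3/8)^2.$$
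Let $\hat\theta_j$ be the projection of $2(p_j-q)/a$ onto $[-1,1]^d$. It satisfies $\frac a2\|\hat\theta_j-\theta_j\|\le\min(\rho,3/8)$. By the equality case of Lemma 1, a plan's regret at $e_j$ is at least $\frac{a^2}{16}\mathbb E\|\hat\theta_j-\theta_j\|^2$, with $q$ drawn from that plan.

*Information per round.* The Jacobian of $F_\theta(q)$ in $\theta_j$ has operator norm $O(a)$ and vanishes outside $\mathcal B_j$. So one reading under any plan $\pi$ adds at most
$$O(da^2)\sum_j\pi(\mathcal B_j)^2=O(\epsilon^2)$$
to the trace of the Fisher information about $\theta$.

*Averaging.* Draw the coordinates of $\theta$ independently with density $\cos^2(\pi u/2)$ on $[-1,1]$, whose Fisher information is below 10. Draw the shortages independently and uniformly from $e_1,\dots,e_K$. In round $t$, define each $\hat\theta_j$ from the plan the mechanism would post if $e^t=e_j$.

By the van Trees inequality (Gill and Levit 1995), each coordinate has mean squared error at least $1/(\mathcal I+10)$. Here $\mathcal I$ is the prior mean of that coordinate's Fisher information in the history. Summing over the $dK$ coordinates and using convexity of $1/x$, the expected regret in round $t$ is at least
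$$\frac{a^2}{16K}\cdot\frac{(dK)^2}{O((t-1)\epsilon^2)+10dK}=\Omega\Big(\frac{dK}{t-1+dK/\epsilon^2}\Big).$$
Summing over $t$ gives the bound on average, and hence for some $\theta$ and some sequence. □

For one shortage of norm 1, Theorem 4 gives $\Omega(d\ln(1+T/d))$. So both polynomial dependence on $d$ and logarithmic dependence on $T$ are unavoidable.

**Corollary 3** *Let $\mathrm{Reg}^*(\mathcal E)$ be the minimax expected regret of posted offer mechanisms, for shortages in $\mathcal E$ and aggregate readings with $\mathcal N(0,I)$ noise. Put $S=\inf_{\epsilon>0}\{N_{\mathcal E}(\epsilon)+T\epsilon^2\}$. For every nonempty subset $\mathcal E$ of the unit ball,*
$$\Omega(S)\le1+\mathrm{Reg}^*(\mathcal E)\le O(PS).$$

Proof: The upper bound follows from Theorem 3. The lower bound is trivial if $S<2$, so assume $S\ge2$.

Since $S\le1+4T$, the choice $\epsilon=\sqrt{S/(5T)}$ is at most 1. It gives $N_{\mathcal E}(\epsilon)\ge4S/5$. At most one point of a packing has norm below $\epsilon/2$, so Theorem 4 applies with $K\ge4S/5-1\ge S/5$. Finally, $x\ln(1+y/x)\ge(\ln2)\min(x,y)$ for $x,y>0$. □

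In particular, the exponent $k/(k+2)$ in Corollary 1 is optimal, since the unit ball of a $k$-dimensional subspace has $N_{\mathcal E}(\epsilon)\ge\epsilon^{-k}$.

## Conclusion and Future Work

For a stationary population with bounded reductions, randomized posted offers reach the first best at a total loss polynomial in $d$ and $\log T$ per shortage profile. No bids or regularity assumptions on consumer costs are needed. Under noisy aggregate feedback, the packing numbers of the shortages determine the minimax regret up to such a factor.

The constants and the exponent of $d$ are too large for the bound to guide deployment, and a gap remains between $d\log T$ and $d^{6.5}\log^6(dT)$. The lower bound does not apply to a company that learns from individual meters or bids. The incentive guarantees do not cover an aggregator that controls a constant share of the load. Protecting against such an aggregator at comparable regret is a natural next question, as is allowing consumer costs that couple different rounds.
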